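\documentclass[letterpaper,journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage[hidelinks]{hyperref}

\newtheoremstyle{ieeestatement}{3pt}{3pt}{\normalfont}{}{\itshape}{.}{ }{}
\theoremstyle{ieeestatement}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\sst}{\mathrm{SST}}
\newcommand{\smu}{\mathrm{SMU}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}

\begin{document}

\title{A Short Proof of Sequential Optimality for\\
Flow-Oracle Conflict-Based Search}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Idle robots must sometimes make way for robots that have tasks.
Flow-oracle conflict-based search (FOCBS), due to Jin et al., plans for both groups by combining a constraint tree with min-cost flow.
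Its authors proved that, on every feasible instance on a finite graph, it terminates, minimizes the total service time of the assigned agents, and minimizes the moves of the unassigned agents given the assigned-agent paths it selects.
This article gives a simpler proof of that theorem, for the same algorithm and under the same hypotheses.
The main step is a pigeonhole argument: when the oracle fails, every conflict-free motion of the unassigned agents runs into one of the returned blockers.
This statement does not involve the constraint tree, and it replaces the horizon invariant and the comparison of two networks used in the original analysis.
The whole proof consists of one lemma about the oracle and a short search argument, and it quotes only textbook facts on network flows.
\end{abstract}

\section{Introduction}
\label{sec:intro}

\IEEEPARstart{R}{obot} fleets in warehouses and laboratories are often coordinated by Multi-Agent Path Finding (MAPF)~\cite{stern}.
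In MAPF with unassigned agents (MAPF-UA)~\cite{felner}, some agents have no target, and the planner may move them out of the way.
Jin et al.~\cite{jin} solve this problem with flow-oracle conflict-based search (FOCBS).
Conflict-based search (CBS)~\cite{sharon} proposes paths for the assigned agents, and a flow oracle tries to route the unassigned agents around them.
If the oracle fails, the search branches on the reservations that lie in a minimum cut, called blockers.
Their main result~\cite[Theorem~1]{jin} is that FOCBS terminates with a sequentially optimal plan on every feasible instance on a finite graph.
We know of no other proof of it.

Correctness proofs for CBS variants usually fix an optimal solution and show that some open node always permits it~\cite{sharon,ma}.
Mutually disjunctive constraints~\cite{li} guarantee this for two-way splits.
Termination can be obtained by counting constraints, as in~\cite{ma,jin}, or by counting joint paths of bounded cost, as Ren et al.\ do for multi-objective CBS~\cite{ren}.
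We use the same invariant and the second kind of count.
Termination on infeasible instances requires further mechanisms even for ordinary CBS~\cite{yehoshua}, and is claimed neither in~\cite{jin} nor here.

The correspondence between conflict-free paths and flows in a time-expanded network (TEN) was developed by Yu and LaValle~\cite{yu} and combined with CBS by Ma and Koenig~\cite{ma}.
Cuts as certificates of infeasibility go back to Ford and Fulkerson~\cite{ford}, and Benders-type methods turn such certificates into constraints~\cite{hooker,codato}.

The step specific to FOCBS is to show that branching on blockers loses no optimal plan.
For this step, Jin et al.\ compare the horizon of a feasible plan with that of the current node, build a second capacity function from the plan's \emph{assigned} agents, and compare the two capacity functions along the cut.
We follow the plan's \emph{unassigned} agents through the network that the oracle has already built.
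They cross the cut along distinct arcs, and there are too few open arcs for all of them.
So one of them runs into a blocker, and a conflict-free plan cannot also contain that blocker.

This article makes two contributions.
\begin{enumerate}
\item We prove one lemma that covers both outcomes of the oracle and refers to no search node or constraint.
\item We deduce the theorem of~\cite{jin} without monotonicity along branches, comparison of horizons or capacities, or canonical flows. No result of~\cite{jin} is assumed.
\end{enumerate}

Section~\ref{sec:problem} states the problem.
Section~\ref{sec:algorithm} recalls the algorithm and gives the proof.
Section~\ref{sec:comparison} compares it with the original one, and Section~\ref{sec:conclusion} closes with a summary.

\section{Problem Formulation}
\label{sec:problem}

We use the model of~\cite{jin}.

\begin{definition}[MAPF-UA]
Let $G=(V,E)$ be a finite undirected graph.
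Assigned agents $a_1,\dots,a_n$ have starts $s_i$ and targets $g_i$, and unassigned agents $u_1,\dots,u_m$ have starts $\hat s_j$.
No two agents share a start.
A \emph{path} gives a vertex for every time $t\in\mathbb Z_{\ge0}$; in each step it either waits or moves along an edge.
An \emph{A-path set} $\pi^A$ has, for each $i$, a path from $s_i$ that eventually stays at $g_i$.
A \emph{U-path set} $\pi^U$ has a path from each $\hat s_j$.
Two paths \emph{conflict} if they are at one vertex at the same time or cross one edge in opposite directions in the same step.
\end{definition}

The last-arrival time of $a_i$ is the first time from which it stays at $g_i$.
The sum of these times is the sum of service time $\sst(\pi^A)$, and their maximum is the horizon $T(\pi^A)$.

A \emph{completion} of $\pi^A$ is a U-path set $\pi^U$ that is stationary from time $T(\pi^A)$ on and for which the plan $(\pi^A,\pi^U)$ is conflict-free.
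(In~\cite{jin}, completions are recorded only up to the horizon. This is equivalent, since no new conflict arises once all agents wait.)
Let $\mathcal R(\pi^A)$ be the set of completions, and let $\mathcal R^*(\pi^A)$ consist of those that minimize $\smu(\pi^U)$, the number of moves in $\pi^U$.
The instance is \emph{feasible} if some A-path set has a completion.
In that case, $C^*$ denotes the least $\sst$ of such an A-path set.

\begin{definition}[Sequential optimality]
\label{def:seq}
A plan $(\pi^A,\pi^U)$ is sequentially optimal if $\sst(\pi^A)=C^*$ and $\pi^U\in\mathcal R^*(\pi^A)$.
\end{definition}

An \emph{event} is either $(a_i,v,t)$, meaning that $a_i$ is at $v$ at time $t$, or $(a_i,v,w,t)$, meaning that $a_i$ moves from $v$ to $w$ during $[t,t+1]$.
A U-path set \emph{hits} the first event if one of its paths is at $v$ at time $t$.
It hits the second if one of its paths moves from $w$ to $v$ during $[t,t+1]$.
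Thus, in a conflict-free plan, an event hit by the U-paths does not occur in the A-paths.

\section{FOCBS Algorithm}
\label{sec:algorithm}

Sections~\ref{sec:cbs}--\ref{sec:oracle} restate the algorithm of~\cite{jin}.
The entire proof is in Section~\ref{sec:theory}.

\subsection{Assigned-Agent Search}
\label{sec:cbs}

Each node $N$ of the constraint tree stores a finite set of forbidden events and an A-path set $\pi^A_N$.
For each agent, the stored path has the least last-arrival time among the paths that avoid its forbidden events.
These paths come from a single-agent search which, as specified in~\cite{jin}, returns such a path or reports that none exists.
Algorithm~\ref{alg:focbs} gives the high-level search.
Ties may be broken in any way at both levels, which covers the start-avoiding rule of~\cite{jin}.

\begin{algorithm}[t]
\caption{FOCBS~\cite{jin}.}
\label{alg:focbs}
\begin{algorithmic}[1]
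\STATE Plan the root with no forbidden events; if this succeeds, put it in OPEN
\WHILE{OPEN is not empty}
  \STATE Pop a node $N$ with least $\sst(\pi^A_N)$
  \IF{$\pi^A_N$ has a conflict}
    \STATE $\mathcal C\leftarrow$ the two events of one conflict
  \ELSE
    \STATE Call the flow oracle on $\pi^A_N$
    \STATE \textbf{if} it returns $\pi^U$ \textbf{then return} $(\pi^A_N,\pi^U)$
    \STATE $\mathcal C\leftarrow$ the returned blockers, except time-$0$ vertex events and events already forbidden at $N$\label{line:filter}
  \ENDIF
  \FOR{each event $b\in\mathcal C$}
    \STATE Copy $N$, forbid $b$, and replan the agent of $b$
    \STATE If replanning succeeds, put this child in OPEN
  \ENDFOR
\ENDWHILE
\RETURN \textsc{InstanceInfeasible}
\end{algorithmic}
\end{algorithm}

\subsection{Time-Expanded Network}
\label{sec:ten}

The oracle receives a conflict-free A-path set $\pi^A$ with horizon $T$.
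It builds an acyclic network, the \emph{skeleton}, from the following unit-capacity arcs:
\begin{itemize}
\item vertex arcs $v_t^{\inn}\to v_t^{\out}$, for $v\in V$ and $0\le t\le T$;
\item wait arcs $v_t^{\out}\to v_{t+1}^{\inn}$, for $v\in V$ and $0\le t<T$;
\item for $e\in E$ and $0\le t<T$, a central arc $e_t^{\inn}\to e_t^{\out}$, and arcs $v_t^{\out}\to e_t^{\inn}$ and $e_t^{\out}\to v_{t+1}^{\inn}$ for both ends $v$ of $e$;
\item source arcs $s^+\to(\hat s_j)_0^{\inn}$ for all $j$, and sink arcs $v_T^{\out}\to s^-$ for all $v\in V$.
\end{itemize}
Central arcs cost $1$, and all other arcs cost $0$.

Each event that occurs in $\pi^A$ within $[0,T]$ \emph{closes} one arc and becomes its \emph{label}.
The event $(a_i,v,t)$ closes $v_t^{\inn}\to v_t^{\out}$.
The event $(a_i,v,w,t)$ closes $w_t^{\out}\to e_t^{\inn}$, where $e=\{v,w\}$.
The remaining arcs are \emph{open}.
The \emph{diagnostic TEN} gives the closed arcs capacity zero.
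The \emph{ordinary TEN} deletes them, along with both ends of every closed vertex arc.

A \emph{route} is an $s^+$--$s^-$ path in the skeleton.
It uses exactly one vertex arc for each time $0,\dots,T$.
Its \emph{trace} is the path in $G$ that visits these vertices and then waits forever.

\subsection{Flow Oracle}
\label{sec:oracle}

The oracle seeks a flow of value $m$ in the ordinary TEN by successive shortest paths (SSP).
As a warm start (BZ-SSP in~\cite{jin}), it first sends one unit along the wait-in-place route of each $\hat s_j$ that $\pi^A$ never visits.
If SSP succeeds, the oracle decomposes the flow into $m$ arc-disjoint routes and returns their traces.
Otherwise it computes a maximum flow in the diagnostic TEN and the set $S$ of nodes reachable from $s^+$ in the residual network.
It then returns the \emph{blockers}, which are the labels of the closed arcs leaving $S$.

Besides flow decomposition, we use two textbook facts about finite networks with integer capacities~\cite[Secs.~6.5 and~9.7]{ahuja}.
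Both are also used in~\cite{jin}.

\smallskip\noindent
(F1) Let SSP start, with zero potentials, from an integral flow of value at most $m$ whose residual arcs all have nonnegative cost.
Then it returns an integral minimum-cost flow of value $m$ if a flow of value $m$ exists, and reports failure otherwise.

\smallskip\noindent
(F2) For a maximum flow, the set $S$ contains $s^+$ but not $s^-$, and the total capacity of the arcs leaving $S$ equals the flow value.

\subsection{Theoretical Analysis}
\label{sec:theory}

\begin{lemma}[Oracle dichotomy]
\label{lem:oracle}
On a conflict-free A-path set $\pi^A$, the oracle returns either
(a)~a set of blockers such that every conflict-free U-path set hits at least one of them, or
(b)~a member of $\mathcal R^*(\pi^A)$.
\end{lemma}

In (a), the U-paths need only be conflict-free among themselves, and they may stop moving before or after the horizon.

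\begin{proof}
No flow can pass through either end of a closed vertex arc, so the two TENs have the same flows.
The warm start uses only zero-cost arcs, so no residual arc has negative cost and (F1) applies.

Let $\pi^U$ be a conflict-free U-path set.
\emph{Lift} each of its paths to the route that follows it on $[0,T]$, with a wait arc for each wait and a central arc for each move.
The $m$ lifts are arc-disjoint: a shared central arc would put two agents on one edge in the same step, and any other shared arc would put them on one vertex at the same time.
By construction, if a lift uses a closed arc, then $\pi^U$ hits its label.

(a) Suppose that SSP fails.
By (F1) and (F2), fewer than $m$ open arcs leave $S$.
The $m$ lifts leave $S$ along distinct arcs, so one of these arcs is closed.
Its label is a blocker, and $\pi^U$ hits it.

(b) Suppose that SSP returns a flow $f$.
Its routes use all $m$ source arcs, so their traces form a U-path set $\hat\pi^U$.
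A trace is at $v$ at time $t\le T$ only if its route uses $v_t^{\inn}\to v_t^{\out}$.
It leaves $w$ along $e$ at time $t$ only if its route uses $w_t^{\out}\to e_t^{\inn}\to e_t^{\out}$, at cost~$1$.
Hence a conflict between two traces would require a shared arc, and a conflict with $\pi^A$ would require a closed arc.
Therefore $\hat\pi^U\in\mathcal R(\pi^A)$ and $\smu(\hat\pi^U)\le\operatorname{cost}(f)$.
Any $\pi^U\in\mathcal R(\pi^A)$ hits no label, so its lifts form a flow of value $m$ and cost $\smu(\pi^U)$.
By (F1),
\begin{equation}
\smu(\hat\pi^U)\le\operatorname{cost}(f)\le\smu(\pi^U).
\label{eq:sandwich}
\end{equation}
Thus $\hat\pi^U\in\mathcal R^*(\pi^A)$.
\end{proof}

\begin{theorem}[Sequential optimality of FOCBS~\cite{jin}]
\label{thm:main}
On every feasible MAPF-UA instance on a finite graph, FOCBS terminates and returns a sequentially optimal plan.
\end{theorem}

\begin{proof}
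Fix an A-path set $\bar\pi^A$ with $\sst(\bar\pi^A)=C^*$ that has a completion $\bar\pi^U$.
Whenever a node $N$ is split,
\begin{equation}
\begin{gathered}
\text{every event of $\mathcal C$ occurs in $\pi^A_N$, and}\\
\text{some event of $\mathcal C$ does not occur in $\bar\pi^A$.}
\end{gathered}
\label{eq:split}
\end{equation}
The first half holds by construction.
For the second, the two events of a conflict cannot both occur in $\bar\pi^A$.
If instead the oracle failed, then $\bar\pi^U$ hits a blocker $b$ by Lemma~\ref{lem:oracle}(a), so $b$ does not occur in $\bar\pi^A$.
Line~\ref{line:filter} keeps $b$, because the time-$0$ vertex events of $\pi^A_N$ do occur in $\bar\pi^A$, and no event of $\pi^A_N$ is forbidden at $N$.

\emph{Cost bound.}
Call a node \emph{compatible} if it forbids no event of $\bar\pi^A$.
At such a node, the paths of $\bar\pi^A$ are available to the single-agent search, so planning succeeds and gives $\sst\le C^*$.
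The root is compatible, and by~\eqref{eq:split}, splitting a compatible node produces a compatible child.
So OPEN holds a compatible node at the start of every iteration.
Consequently FOCBS never reports infeasibility, and every popped node has $\sst\le C^*$.

\emph{Termination.}
By~\eqref{eq:split}, each proper descendant of a node $N$ forbids an event of $\pi^A_N$.
The A-path sets along a branch are therefore distinct.
Since $G$ is finite, only finitely many A-path sets have $\sst\le C^*$.
The popped nodes thus form a finitely branching tree of bounded depth, which is finite.

Hence FOCBS returns a plan $(\pi^A_N,\pi^U)$, and $\pi^U\in\mathcal R^*(\pi^A_N)$ by Lemma~\ref{lem:oracle}(b).
As $\pi^A_N$ has a completion and $\sst(\pi^A_N)\le C^*$, its $\sst$ equals $C^*$.
\end{proof}

The statement in~\cite{jin} adds that $\smu$ need not be minimal over \emph{all} plans with $\sst=C^*$.
A small instance confirms this.

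\begin{remark}[No global lexicographic optimality]
Take the cycle $s,x,y,g,y',x'$ and attach a leaf to each of $x'$ and $y'$.
One assigned agent travels from $s$ to $g$, and unassigned agents start at $x$, $x'$, and $y'$.
There are two shortest A-paths.
The path $(s,x',y',g)$ is completed by two moves into the leaves, so $C^*=3$.
The path $(s,x,y,g)$ forces the agent at $x$ to move through $y$ and $g$ to $y'$, and it is completed if the agent at $y'$ enters its leaf.
With a single assigned agent, the start-avoiding rule of~\cite{jin} selects the shortest path with the fewest visits to unassigned starts, here $(s,x,y,g)$.
FOCBS therefore returns a plan with $\smu\ge3$, although two moves suffice at the same $\sst$.
\end{remark}

\section{Comparison with the Original Proof}
\label{sec:comparison}

Both proofs use (F1), (F2), the path--flow correspondence, the same justification of the warm start, and the compatible-node invariant.
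Three parts of the original analysis are no longer needed.

\subsubsection{Horizon and Capacity Comparisons}
Lemma~2 of~\cite{jin} rests on the monotonicity result in its Proposition~2, a restriction property for plans with longer horizons, and a case analysis of which cut arcs can gain capacity when the A-paths change.
The pigeonhole step in Lemma~\ref{lem:oracle}(a) replaces this chain.
It takes place in a single network.

\subsubsection{Canonical Flows}
A route can pass through a central arc and return to the vertex it left.
In~\cite[Sec.~III-B]{jin}, such turnbacks are removed by rewriting the flow, so that its cost equals $\smu$.
Inequality~\eqref{eq:sandwich} holds whether or not turnbacks occur.

\subsubsection{Bounds on Constraints}
The original termination argument bounds the horizon of each expanded node, then the times that appear in constraints, and then the number of constraints.
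Here it suffices that an A-path set never repeats along a branch.

\smallskip
Optimality of the stored paths, a hypothesis of~\cite[Lemma~2]{jin}, now enters only in the cost bound.
This has the following consequence.

\begin{remark}[Approximate search]
Let $w_1,w_2\ge1$, and relax both levels in the manner of~\cite{barer}.
The single-agent search returns, whenever a permitted path exists, one whose last-arrival time is at most $w_1$ times the least possible.
The high level pops any node whose $\sst$ is at most $w_2$ times the least in OPEN.
In the proof of Theorem~\ref{thm:main}, compatible nodes then have $\sst\le w_1C^*$, popped nodes have $\sst\le w_1w_2C^*$, and the termination argument applies with this bound.
So on feasible instances on finite graphs, this variant returns a plan $(\pi^A,\pi^U)$ with $\sst(\pi^A)\le w_1w_2C^*$ and $\pi^U\in\mathcal R^*(\pi^A)$.
\end{remark}

\section{Conclusion}
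\label{sec:conclusion}

This article gave a short proof that FOCBS terminates with a sequentially optimal plan on feasible instances on finite graphs.
The unassigned agents of any conflict-free plan hit a blocker of every failed oracle call.
A split on blockers therefore acts like an ordinary CBS split: it discards the current A-paths and keeps an optimal plan available.
Because this holds regardless of the node at which the oracle was called, a blocker set remains valid throughout the constraint tree.
Whether reusing blocker sets saves time in practice is a question for experiments.

\end{document}
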